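\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{rmk}[thm]{Remark}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\dv}{\operatorname{div}}

\title{Exact Minimax Error of Nonparametric Contextual Ranking\\ and the Resolution of Confidence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ranking of $n$ large language models whose Bradley--Terry--Luce scores are smooth functions of the prompt. Each pair is selected with probability $p$ and then compared on $L$ random prompts. Wang, Han, Fang, Wang and Lu bounded the uniform estimation error for twice differentiable scores when $np$ and $L$ both grow polynomially in $n$. We determine the minimax uniform error, including its leading constant, for every H\"older smoothness and every dimension. We require only $\liminf np/\log n>1$ and $npL/\log n\to\infty$, so one comparison per pair is allowed. The constant depends on the lower tail of the degree distribution and on the faces of the prompt domain. As a consequence, we obtain asymptotically shortest confidence bands and a valid confidence diagram whose resolution has the optimal order. When the corners of the domain determine the error and the smoothness exceeds one, the resolution also has the optimal constant.
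\end{abstract}

\section{Introduction}

Large language models (LLMs) are often evaluated by showing a judge two answers to one prompt. Which model wins depends on the prompt, so one score per model is an incomplete summary. \citet{wang} therefore proposed a contextual Bradley--Terry--Luce (BTL) model, in which model $i$ has an unknown score function $\theta_i^*(x)$ of a $d$-dimensional prompt. They also introduced the \emph{confidence diagram}, a Hasse diagram of those dominance relations that the data support.

Their inference rests on an estimation theorem. For scores with two bounded derivatives, it states that a regularized kernel likelihood estimator with bandwidth $h$ satisfies
\begin{equation}\label{eq:old}
\max_i\sup_x|\widehat\theta_i(x)-\theta_i^*(x)|\lesssim h^2+\sqrt{\frac{\log(nh^{d/2-1})}{npLh^d}},
\end{equation}
provided that $np\gtrsim n^{c}(\log n)^{3/2}$ and $Lh^d\gtrsim n^{c'}$ for some $c,c'>0$. The second condition asks that every selected pair be compared many times near every prompt. At the bandwidth that balances \eqref{eq:old}, it forces $L\gg(np/\log n)^{d/4}$. The result leaves open how much data is needed, what the best possible error is, and how small a gap a valid diagram can detect.

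We remove the polynomial growth conditions and replace \eqref{eq:old} by matching upper and lower bounds with the same constant. For example, suppose that the prompts are uniform on $[0,1]^d$, that $L$ is bounded, and that the scores lie in a H\"older ball of order $\beta$ and radius $M$, with odds bounded by $\kappa$. If $np\gg\log n$, the minimax error is
\[
(1+o(1))\,M^{\frac d{2\beta+d}}\bigg\{\frac{2(1+\kappa)^2}{\kappa J_0}\cdot\frac{\log n}{npL}\bigg\}^{\frac\beta{2\beta+d}},
\]
where $J_0$ is the value of an extremal problem on an orthant. Theorem~\ref{thm:main} gives the general formula.

\subsection{Motivating Applications}

\begin{exa}[Sparse Evaluation]
A platform hosts many models and compares each selected pair once. Near a given prompt, almost no pair has data. We ask whether all score functions can still be recovered, and to what accuracy.
\end{exa}

\begin{exa}[Pairwise and Top-$K$ Inference]
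A user wants evidence that model $i$ beats model $j$, or is among the best $K$ models, at every prompt. A simultaneous band answers all such questions, and its width determines which gaps it detects.
\end{exa}

\begin{exa}[Confidence Diagram]
A diagram with no edges is always valid. We therefore also ask for its \emph{resolution}, the size of the gap above which every dominance relation is displayed.
\end{exa}

\subsection{Major Contributions}
\begin{itemize}
\item We find the exact minimax uniform error for all $\beta>0$ and $d\ge1$ (Theorem~\ref{thm:main}). Apart from the window $np\sim\log n$, the result covers every regime with $n\to\infty$ in which uniformly consistent estimation is possible.
\item We identify two effects that are absent when one regression function on an interval is estimated. Models of unusually low degree change the constant when $np\asymp\log n$. The boundary of the prompt domain changes it as well, and the corners often determine it.
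\item We show that the errors in estimating a model's opponents are negligible on average, even with $L=1$ and without sample splitting (Lemma~\ref{lem:pilot}).
\item We prove validity of bands, tests and diagrams in the same range, together with lower bounds on band width and diagram resolution that hold for every procedure (Corollary~\ref{cor:band} and Theorem~\ref{thm:diagram}).
\end{itemize}

\subsection{Literature Review}

The closest work is \citet{wang}, from which we take the model, the hypotheses and the notion of a confidence diagram. In the same model, \citet{zhang} derive an oracle inequality for general learners and efficient inference for domain averages of score differences. \citet{frauen} estimate averaged ranking scores efficiently, and \citet{avelar} construct confidence sets for prompt-dependent ranks. \citet{bong} give uniform error bounds for kernel smoothing when the covariate is time. To our knowledge, the exact uniform error has not been determined for nonparametric scores.

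For constant scores on Erd\H os--R\'enyi graphs, \citet{chen19} and \citet{chen22} obtain optimal entrywise rates by leave-one-out arguments, and \citet{gsz} obtain entrywise expansions. \citet{han} and \citet{yang} treat general graphs. We borrow the leave-one-out idea. Our modified link function serves the same purpose as the surrogate likelihood of \citet{han}.

Exact sup-norm constants for one function originate with \citet{kor} and \citet{don}. The use of optimal recovery to pair a kernel with a least favorable bump is Donoho's. \citet{ber} and \citet{gai} treat random designs, and \citet{wgao} studies the extremal problem at an endpoint. One-step local likelihood is studied by \citet{fanchen}. Our lower bounds use the classical disjoint-bump priors of this literature; see \citet{lt} for their use in testing.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model, Section~\ref{sec:method} the procedures, and Section~\ref{sec:theory} the results. Appendix~\ref{app:A} proves the theorems, and Appendices~\ref{app:B} and~\ref{app:C} prove the supporting lemmas.

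\subsection{Notations}
Let $[n]=\{1,\dots,n\}$ and $\psi(t)=1/(1+e^{-t})$. For a vector of functions, $\|\theta\|_\infty=\max_i\sup_x|\theta_i(x)|$. Limits are taken as $n\to\infty$, with $p$ and $L$ depending on $n$. Constants may depend on all fixed parameters. The abbreviation \emph{whp} means with probability tending to one, uniformly over the parameter space. Every $O(\cdot)$ and $o(\cdot)$ denotes a deterministic bound that is uniform in the scores, the model indices and the prompt.

\section{Model and Problem Formulation}\label{sec:model}

\subsection{Preference scores}
Let $\Omega=[0,1]^d$. Fix $\beta,M>0$ and $\kappa>1$, and put $q=\lceil\beta\rceil$. For a $C^{q-1}$ function on a convex set, define the H\"older seminorm
\[
[g]=\sup_{x\ne x'}\frac{\|\nabla^{q-1}g(x)-\nabla^{q-1}g(x')\|_2}{\|x-x'\|_2^{\beta-q+1}}.
\]
With $B=\log\kappa$, the true scores $\theta^*:\Omega\to\RR^n$ belong to
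\[
\Theta=\Big\{\theta:\ \sum_i\theta_i\equiv0,\quad \max_{i,j}\sup_x|\theta_i(x)-\theta_j(x)|\le B,\quad \max_i\,[\theta_i]\le M\Big\}.
\]
The smoothness assumed by \citet{wang} corresponds to $\beta=2$. The smallest possible Fisher information of a comparison is $\nu=\psi'(B)=\kappa/(1+\kappa)^2$.

\subsection{Comparison random graph}
The graph $\cG$ on $[n]$ contains each edge independently with probability $p$. We write $A$ for its adjacency matrix, $i\sim j$ for adjacency, and $d_i$ for the degree of $i$.

\subsection{Pairwise comparisons}
Each edge receives $L\ge1$ prompts $X_{ij}^\ell=X_{ji}^\ell$ with density $f$. The indicator $y_{ij}^\ell=1-y_{ji}^\ell$ that $i$ wins has conditional mean $\psi\{\theta_i^*(X_{ij}^\ell)-\theta_j^*(X_{ij}^\ell)\}$. Given $\cG$, distinct comparisons are independent. Set
\[
N=npL,\qquad \Lambda=\log(nN),\qquad \tau=\frac{\log N}{2\beta+d},\qquad r_n=\Big(\frac\Lambda N\Big)^{\beta/(2\beta+d)}.
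\]

\section{Method}\label{sec:method}

\subsection{Score Estimation}

A face $F$ of $\Omega$ of dimension $k\in\{0,\dots,d\}$ is obtained by fixing $d-k$ coordinates at $0$ or $1$. Thus $\Omega$ itself is a face, and the faces of dimension zero are the corners. The cone $\cC_F\subset\RR^d$ is defined by $u_l\ge0$ for coordinates fixed at $0$ and $u_l\le0$ for coordinates fixed at $1$. Let
\begin{equation}\label{eq:J}
J_k=\inf\Big\{\int_{\cC_F}g^2:\ g(0)=1,\ [g]\le1\text{ on }\cC_F\Big\}.
\end{equation}
By symmetry, this depends on $F$ only through $k$. For a kernel $\cK$ supported in $\cC_F^R=\cC_F\cap[-R,R]^d$, define its worst-case bias by
\[
\mathrm{bias}(\cK)=\sup\Big\{\Big|\int\cK g-g(0)\Big|:\ [g]\le1\text{ on }\cC_F^R\Big\}.
\]
For any $\gamma>0$, Lemma~\ref{lem:recovery} provides $R\ge1$ and smooth kernels $\cK_F$ with
\begin{equation}\label{eq:kernel}
\mathrm{bias}(\cK_F)+\sqrt{J_k}\,\|\cK_F\|_2\le1+\gamma .
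\end{equation}
Since the bias is finite, $\int\cK_FP=P(0)$ for all polynomials $P$ of degree at most $q-1$.

Given a target accuracy $\eps$ and a small constant $\sigma>0$, let $h=(\eps/M)^{1/\beta}$ and $b=\sigma h$. Both stages below are computed on the grid $\cX=\{0,1/\lceil N\rceil,\dots,1\}^d$ and extended to $\Omega$ by rounding to a nearest grid point. If a step is undefined, the output is zero. The proofs show that whp this does not happen.

\paragraph{Stage 1: pilot.}
Let $\Phi(u)$ list the monomials of degree at most $q$, starting with $1$, and let $\Phi_x(z)=\Phi((z-x)/b)\mathbf 1\{\|z-x\|_\infty\le b\}$. Let $\widehat\Sigma_x$ be the average of $b^{-d}\Phi_x\Phi_x^\top$ over all observed prompts. Let $\widehat W_x(z)$ be the first entry of $b^{-d}\widehat\Sigma_x^{-1}\Phi_x(z)$, and put
\[
Z_{ij}(x)=\frac1L\sum_{\ell=1}^L\widehat W_x(X_{ij}^\ell)\big(y_{ij}^\ell-\tfrac12\big),\qquad
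\varphi(t)=\int_0^t\max\{\psi'(s),\psi'(B+1)\}\,ds .
\]
The function $\varphi$ is odd and equals $\psi-\frac12$ on $[-B-1,B+1]$. Its derivative is Lipschitz and lies between two positive constants. The pilot $\widetilde\theta(x)$ is the vector $v$ with $\sum_iv_i=0$ that solves
\begin{equation}\label{eq:pilot}
\sum_{j\sim i}\varphi(v_i-v_j)=\sum_{j\sim i}Z_{ij}(x),\qquad i\in[n].
\end{equation}
If $\cG$ is connected, these are the optimality conditions of a strongly convex problem. The left side uses every edge of $\cG$, including edges with no prompt near $x$.

\paragraph{Stage 2: correction.}
Let $E_i(x)$ be the set of comparisons $e$ of model $i$ whose prompt satisfies $\|X_e-x\|_\infty\le Rh$. Write $j(e)$ for the opponent, $y_e$ for the indicator that $i$ wins, and $U_e=(X_e-x)/h$. Define weights and working responses by
\[
\widetilde\Delta_e=\widetilde\theta_i(X_e)-\widetilde\theta_{j(e)}(X_e),\qquad w_e=\psi'(\widetilde\Delta_e),\qquad
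\widetilde y_e=\widetilde\theta_i(X_e)+\frac{y_e-\psi(\widetilde\Delta_e)}{w_e}.
\]
Let $\widehat P$ minimize $\sum_{e\in E_i(x)}w_e\{\widetilde y_e-P(U_e)\}^2$ over polynomials of degree at most $q-1$. Let $F(x)$ be the face that fixes each coordinate of $x$ lying within $Rh$ of $0$ or $1$ at that endpoint. With $\cK=\cK_{F(x)}$, the estimator is
\begin{equation}\label{eq:est}
\widehat\theta_i(x)=\widehat P(0)+\frac{\sum_{e\in E_i(x)}w_e\cK(U_e)\{\widetilde y_e-\widehat P(U_e)\}}{\sum_{e\in E_i(x)}w_e\cK(U_e)}.
\end{equation}

\subsection{Confidence Band and Hypothesis Testing}\label{sec:tests}
Fix $\eta>0$ and let $\bar\eps=(1+\eta)\eps$. Our band is $\widehat\theta_i(x)\pm\bar\eps$. We reject the pairwise null $\inf_x(\theta_i^*-\theta_j^*)\le0$ when $\inf_x(\widehat\theta_i-\widehat\theta_j)>2\bar\eps$. We reject the top-$K$ null $\inf_x(\theta_i^*-\theta_{(K+1)}^*)\le0$ when $\inf_x(\widehat\theta_i-\widehat\theta_{(K+1)})>2\bar\eps$. Here $\theta_{(K+1)}(x)$ is the $(K+1)$-th largest score at $x$.

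\subsection{Confidence Diagram for Ranking}
Write $i\mathrel{\widehat\succ}j$ when the pairwise null is rejected. This is a strict partial order, and $\widehat{\mathbf H}$ is its Hasse diagram. We call any data-dependent relation \emph{valid} if $i\mathrel{\widehat\succ}j$ implies $\inf_x(\theta_i^*-\theta_j^*)>0$. In that case the true ranking at every prompt is a linear extension of the diagram. We say that the relation \emph{resolves $\delta$} if $\inf_x(\theta_i^*-\theta_j^*)\ge\delta$ implies $i\mathrel{\widehat\succ}j$.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assump}[Sampling]\label{ass:1}
$\liminf np/\log n>1$ and $npL/\log n\to\infty$.
\end{assump}

\begin{assump}[Prompt Density]\label{ass:2}
The density $f$ is fixed, continuous and positive on $\Omega$.
\end{assump}

These assumptions are in force throughout. There is no upper bound on $L$.

\subsection{Exact Convergence Rate of the Estimator}

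Let $H(t)=t\log t-t+1$, which decreases from $1$ to $0$ on $[0,1]$. Define $t_*\in(0,1)$ by $npH(t_*)=\log n$. Assumption~\ref{ass:1} keeps $t_*$ away from zero. For a face $F$ of dimension $k$, let $f_F=\min_Ff$ and
\begin{equation}\label{eq:eps}
\Gamma_k=\max_{t_*\le t\le1}\frac{\log n-npH(t)+k\tau}{tN},\qquad
\eps_F=M^{\frac d{2\beta+d}}\Big(\frac{2\Gamma_k}{\nu f_FJ_k}\Big)^{\frac\beta{2\beta+d}},\qquad
\eps^*=\max_F\eps_F .
\end{equation}
Note that $\eps^*\asymp r_n\to0$.

\begin{thm}\label{thm:main}
Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There are constants $\gamma,\sigma>0$ such that, for every deterministic $\eps$ with $\eps^*\le\eps=O(\eps^*)$, the estimator \eqref{eq:est} satisfies
\[
\sup_{\theta^*\in\Theta}\PP\big(\|\widehat\theta-\theta^*\|_\infty\ge(1+\eta)\eps\big)\to0 .
\]
\item[(b)] With the infimum taken over all estimators, including those that know $f$,
\[
\inf_{\check\theta}\sup_{\theta^*\in\Theta}\PP\big(\|\check\theta-\theta^*\|_\infty>(1-\eta)\eps^*\big)\to1 .
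\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof Sketch]
About $ne^{-npH(t)}$ models have degree near $tnp$, and a face of dimension $k$ holds about $e^{k\tau}$ disjoint windows. Thus $\Gamma_k$ is the worst ratio of the logarithm of the number of local problems to the sample size of the models concerned. For (a), we show that Stage 2 behaves as if the opponents' scores were known. For (b), we split comparisons between perturbed models into independent observations, which makes the local problems independent. The full proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\begin{rmk}[Effect of the graph]
Let $a_k=(\log n+k\tau)/(np)$. Differentiating in $t$ gives
\[
\Gamma_k=\begin{cases}-L^{-1}\log(1-a_k),& a_k\le1-t_*,\\ k\tau/(t_*N),&a_k>1-t_*.\end{cases}
\]
In the first case, the hardest models have degree about $(1-a_k)np$. In the second, they have about the minimum degree. We always have $\Gamma_0=L^{-1}\log\{np/(np-\log n)\}$. If $np\gg\log n$, then $\Gamma_k\sim(\log n+k\tau)/N$.
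\end{rmk}

\begin{rmk}[Effect of the boundary]\label{rmk:corner}
For $\beta\le1$, the minimizer in \eqref{eq:J} is $(1-\|u\|_2^\beta)_+$. Hence
\[
J_k=\frac{2^{k-d+1}\beta^2v_d}{(\beta+d)(2\beta+d)},
\]
where $v_d$ is the volume of the unit ball. For every $\beta$, cutting a cone in half shows that $J_{k+1}\ge2J_k$. Let $\eps_0$ be the maximum of $\eps_F$ over the corners. If $\tau\le t_*\log n$, then $\Gamma_k\le(1+k)\Gamma_0\le2^k\Gamma_0$. Consequently,
\begin{equation}\label{eq:corner}
\eps^*=\eps_0\quad\text{if $f$ is minimized at a corner and }N\le n^{(2\beta+d)t_*}.
\end{equation}
For large $n$, this includes uniform prompts with bounded $L$.
\end{rmk}

\begin{rmk}[Sharpness of Assumption~\ref{ass:1}]
If $\limsup np/\log n<1$, then whp there are many isolated models, whose scores cannot be estimated. If the first condition holds but $N=O(\log n)$, apply (b) with $L$ multiplied by integers that diverge arbitrarily slowly. Since extra comparisons can be ignored, no estimator is uniformly consistent.
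\end{rmk}

\begin{rmk}[Tuning]
The estimator uses $\beta,M,\kappa$; we do not address adaptation to them. The density need not be known. The choice of $\sigma$ uses only upper and lower bounds on $f$. To choose $\eps$, plug consistent histogram estimates of the numbers $f_F$ into \eqref{eq:eps}, multiply by $1+\eta$, and round up to an integer power of $1+\eta$. Whp the result is one of at most four deterministic values in $[\eps^*,(1+\eta)^3\eps^*]$, and (a) applies to each. If the counts $L_{ij}\asymp L$ are unequal, discarding surplus comparisons retains the rate $r_n$.
\end{rmk}

\subsection{Validity of Confidence Band and Hypothesis Testing}

In the rest of this section, the procedures use $\eps=\eps^*$ and the constants of Theorem~\ref{thm:main}(a).

\begin{crl}\label{cor:band}
Whp, the following statements hold simultaneously. The band covers every score at every prompt, no true pairwise or top-$K$ null is rejected, and every such null whose infimum is at least $4(1+\eta)\eps^*$ is rejected.

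Conversely, consider any band with simultaneous coverage at least $1-\alpha-o(1)$ uniformly on $\Theta$. Its maximal half-width $\widehat w$ satisfies $\inf_{\theta^*\in\Theta}\PP\{\widehat w\le(1-\eta)\eps^*\}\le\alpha+o(1)$.
\end{crl}

\begin{proof}
The first claims hold on the event $\|\widehat\theta-\theta^*\|_\infty<\bar\eps$, because order statistics are $1$-Lipschitz in the maximum norm. For the converse, apply Theorem~\ref{thm:main}(b) to the midpoint of the band.
\end{proof}

\subsection{Validity and Optimality of Confidence Diagram}

Define $\eps^\circ$ in the same way as $\eps^*$, with $(\log n+k\tau)/N$ in place of $\Gamma_k$. Then $\eps^\circ\asymp\eps^*$, and $\eps^\circ\sim\eps^*$ when $np\gg\log n$.

\begin{thm}\label{thm:diagram}
Fix $\eta,\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Whp, $\widehat{\mathbf H}$ is valid and resolves $4(1+\eta)\eps^*$.
\item[(b)] Any diagram that is valid with probability at least $1-\alpha-o(1)$ uniformly on $\Theta$ satisfies
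\[
\inf_{\theta^*\in\Theta}\PP(\text{the diagram resolves }\delta)\le\alpha+o(1)\qquad\text{for }\delta=(1-\eta)\eps^\circ .
\]
\item[(c)] If $\beta>1$, then (b) also holds for $\delta=4(1-\eta)\eps_0$.
\end{enumerate}
\end{thm}

\begin{proof}
The argument is given in Appendix~\ref{app:diagram}.
\end{proof}

Thus the optimal resolution always has order $r_n$. It is asymptotic to $4\eps^*$ whenever $\beta>1$ and $\eps^*\sim\eps_0$, for instance under \eqref{eq:corner}. In the remaining cases we do not determine the constant for the diagram.

\appendix

\section{Proof of Theorems in Section~\ref{sec:theory}}\label{app:A}

Let $\beta'=\min(\beta,1)$. Taylor's theorem and the equivalence of norms on polynomials give, on any unit cube,
\begin{equation}\label{eq:interp}
\max_{0\le l\le q-1}\|\nabla^lg\|_\infty\le C([g]+\|g\|_2).
\end{equation}
Hence the scores have uniformly bounded derivatives up to order $q-1$ and are uniformly $\beta'$-H\"older. Rounding to $\cX$ changes them by $O(N^{-\beta'})=o(r_n)$. Whenever $\eps\asymp r_n$ and $h=(\eps/M)^{1/\beta}$,
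\begin{equation}\label{eq:scales}
Nh^d\eps^2\asymp\Lambda,\qquad \log(1/h)=\tau+o(\Lambda).
\end{equation}
There are $e^{O(\Lambda)}$ pairs in $[n]\times\cX$. Unless stated otherwise, we apply concentration inequalities conditionally on $\cG$, on the event of Lemma~\ref{lem:graph}(i), with failure probability $e^{-C\Lambda}$ for a large $C$. A union bound then makes them simultaneous over these pairs.

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

The following lemma is proved in Appendix~\ref{app:B}.

\begin{lem}[Accuracy of the Pilot]\label{lem:pilot}
Let $\eps\asymp r_n$, and fix $R$ and $\sigma$. Whp, $\|\widetilde\theta-\theta^*\|_\infty=O(\eps)$ and, for all $i\in[n]$ and $x\in\cX$,
\[
\frac1{Nh^d}\sum_{e\in E_i(x)}\big|\widetilde\theta_{j(e)}(X_e)-\theta_{j(e)}^*(X_e)\big|\le C_1\sigma^\beta\eps+o(\eps),
\]
where $C_1$ does not depend on $\sigma$.
\end{lem}

\paragraph{Step 1: expansion.}
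Fix $i$ and $x\in\cX$. Let $F=F(x)$, $k=\dim F$ and $\cK=\cK_F$. For large $n$, the box $Q_x=\{u\in[-R,R]^d:x+hu\in\Omega\}$ contains $\cC_F^R$. Write
\[
\langle a\rangle=\frac1{d_iLh^d}\sum_{e\in E_i(x)}a_e,\qquad
V=\frac{f(x)}{d_i}\sum_{j\sim i}\psi'\{\theta_i^*(x)-\theta_j^*(x)\}\ge(1-o(1))\nu f_F .
\]
Let $\Delta_e=\theta_i^*(X_e)-\theta_{j(e)}^*(X_e)$ and $\zeta_e=y_e-\psi(\Delta_e)$. For a bounded deterministic function $\phi$, which may depend on $(i,x)$, we have whp
\begin{equation}\label{eq:lln}
\langle w\,\phi(U)\rangle=V\int_{Q_x}\phi+o(1),\qquad \langle\zeta\,\phi(U)\rangle=O(\eps).
\end{equation}
Indeed, $w_e=\psi'(\Delta_e)+O(\eps)$ by Lemma~\ref{lem:pilot}. After this replacement, both expressions are sums of independent terms. Their means are $V\int_{Q_x}\phi+o(1)$, by uniform continuity, and zero. By Bernstein's inequality, their deviations are $O(\sqrt{\Lambda/(Nh^d)})=O(\eps)$. We use \eqref{eq:lln} for boundedly many $\phi$ per pair $(i,x)$.

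Write $\theta_i^*(x+hu)=P_0(u)+\eps\rho(u)$, where $P_0$ is the Taylor polynomial of degree $q-1$ at $u=0$. On $Q_x$, the function $\rho$ is bounded, $[\rho]\le1$ and $\rho(0)=0$. Expanding $\psi(\Delta_e)$ around $\widetilde\Delta_e$ cancels the pilot error of model $i$ and gives
\begin{equation}\label{eq:working}
w_e\{\widetilde y_e-P_0(U_e)\}=\eps w_e\rho(U_e)+\zeta_e+w_e(\widetilde\theta_{j(e)}-\theta_{j(e)}^*)(X_e)+O(\eps^2).
\end{equation}
By \eqref{eq:lln}, the normalized Gram matrix of the least squares fit has eigenvalues bounded away from zero. The normal equations and \eqref{eq:working} then show that $\widehat P-P_0$ has coefficients of size $O(\eps)$. Since $\cK$ reproduces polynomials, applying \eqref{eq:lln} to $\cK$ times each monomial gives
\[
\langle w\cK(U)\rangle=V+o(1),\qquad
\frac{\langle w\cK(U)(\widehat P-P_0)(U)\rangle}{\langle w\cK(U)\rangle}=(\widehat P-P_0)(0)+o(\eps).
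\]
Substituting this and \eqref{eq:working} into \eqref{eq:est}, and using Lemma~\ref{lem:pilot}, we obtain
\begin{equation}\label{eq:expansion}
|\widehat\theta_i(x)-\theta_i^*(x)|\le\eps\,\mathrm{bias}(\cK)+\frac{|\langle\zeta\cK(U)\rangle|}V+C_2\sigma^\beta\eps+o(\eps),
\end{equation}
where $C_2$ does not depend on $\sigma$.

\paragraph{Step 2: the noise.}
The grid points with $F(x)=F$ contain an $(h/\Lambda)$-net of themselves of size $O(\Lambda^dh^{-k})=e^{k\tau+o(\Lambda)}$. The kernel is Lipschitz. So, by Bernstein's inequality, moving $x$ to a nearest net point changes $\langle\zeta\cK(U)\rangle$ by $O(\eps/\Lambda)$ whp. It changes $V$ by $o(1)$. It therefore suffices to bound the noise on the net.

The sum $\sum_e\zeta_e\cK(U_e)$ has independent, centered, bounded terms and variance $(1+o(1))d_iLh^dV\|\cK\|_2^2$. Put $\lambda=(1+\gamma)\eps\sqrt{J_k}\|\cK\|_2$ and $\Gamma'=\frac12\nu f_FJ_k\eps^2h^d$. We have $\Gamma'\ge\Gamma_k$ because $\eps\ge\eps_F$, and $d_iL\Gamma'\asymp\Lambda$ by \eqref{eq:scales}. Since $\lambda\to0$, Bernstein's inequality gives, for some $c>0$,
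\[
\PP\big(|\langle\zeta\cK(U)\rangle|>\lambda V\mid\cG\big)\le2\exp\{-(1-o(1))(1+\gamma)^2d_iL\Gamma'\}\le2\exp(-d_iL\Gamma_k-c\Lambda).
\]
By Lemma~\ref{lem:graph}(ii), the sum of these bounds over $i$ and the net is whp at most $e^{-c\Lambda+o(\Lambda)}$. There are only $3^d$ faces. Thus \eqref{eq:kernel} and \eqref{eq:expansion} yield, whp,
\[
\|\widehat\theta-\theta^*\|_\infty\le\{(1+\gamma)^2+C_2\sigma^\beta+o(1)\}\,\eps .
\]
Choose first $\gamma$ and then $\sigma$ small enough. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Steps 1--4 are written so that they also apply in Appendix~\ref{app:diagram}. By passing to subsequences, we may assume that the face being used does not change with $n$.

\paragraph{Step 1: a family of scores.}
Take a face $F$ of dimension $k$ and a sequence $t\in[t_*,1]$ such that
\[
\Xi:=\log n-npH(t)+k\tau\asymp\Lambda .
\]
Let $\eps$ be $1-\eta$ times the expression for $\eps_F$ in \eqref{eq:eps}, with $\Xi/(tN)$ in place of $\Gamma_k$. Let $h=(\eps/M)^{1/\beta}$. Then $\eps\asymp r_n$ and
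\begin{equation}\label{eq:budget}
\tfrac12\,tN\nu f_FJ_k\eps^2h^d\le(1-\eta)^2\,\Xi .
\end{equation}
Fix $\gamma>0$ with $(1+\gamma)^5(1-\eta)\le1$, and $B'\in(0,B)$ with $\psi'(B')\le(1+\gamma)\nu$. Lemma~\ref{lem:recovery} gives a compactly supported $g$ on $\cC_F$ with $g(0)=1$, $[g]<1$ and $\|g\|_2^2\le(1+\gamma)J_k$.

Some point in the relative interior of $F$ has a neighborhood on which $f\le(1+\gamma)f_F$. Choose a set $\mathcal Z\subset F$ of cardinality of order $h^{-k}$ such that the functions $g_z(x)=g((x-z)/h)$, $z\in\mathcal Z$, are supported in this neighborhood, with supports at least $C_3h$ apart. For large $C_3$,
\[
\Big[\sum_zs_zg_z\Big]\le[g]h^{-\beta}\qquad\text{whenever all }|s_z|\le1 .
\]
To check this, only points in two different supports need attention. For them, the derivatives of order $q-1$ differ by $O(h^{1-q})$, while the distance is at least $C_3h$.

Fix $I\subset[n]$ with $|I|=\lfloor n/\log n\rfloor$. Call each pair $(i,z)\in I\times\mathcal Z$ a \emph{cell}. For signs $s_{iz}\in\{\pm1\}$, put
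\begin{equation}\label{eq:family}
\vartheta_i=B'+\phi_i+a\sum_{z\in\mathcal Z}s_{iz}g_z\quad(i\in I),\qquad \vartheta_i=0\quad(i\notin I).
\end{equation}
Here $a\in\{\eps/2,\eps\}$, and the $\phi_i$ are deterministic functions with $\max_i\|\phi_i\|_\infty=o(1)$. In every application, $[\vartheta_i]\le M[g]$. Subtracting $n^{-1}\sum_j\vartheta_j$ leaves the law of the data unchanged and gives seminorms at most $M[g](1+|I|/n)$. The range is at most $B'+o(1)$. The centered scores therefore belong to $\Theta$ for large $n$.

\paragraph{Step 2: making the cells independent.}
An outcome depends on two signs only if both models lie in $I$ and $\omega=ag_z(X_e)\ne0$ for some $z$. Its success probability then has the form
\[
\psi\{c+\omega(s-s')\}=\alpha_0+\alpha_1s+\alpha_2s'+\alpha_3ss',\qquad s,s'\in\{\pm1\},
\]
with $c,\omega=o(1)$. Since $|\psi'|$ and $|\psi''|$ are at most $1/4$, we have $\alpha_0=\frac12+o(1)$, $|\alpha_1|,|\alpha_2|\le|\omega|/4$ and $|\alpha_3|\le\omega^2/4$.

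Replace this outcome by two independent variables $Y,Y'\in\{\pm1\}$ that equal $1$ with probabilities $\psi(4\omega s)$ and $\psi(4\omega s')$. Their means are $\varrho s$ and $\varrho s'$, where $\varrho=\tanh(2\omega)$ satisfies $|\varrho|\ge3|\omega|/2$. The original outcome can be simulated as a coin with success probability
\[
\alpha_0+(\alpha_1Y+\alpha_2Y')/\varrho+\alpha_3YY'/\varrho^2 .
\]
This number is within $\frac16+\frac16+\frac19<\frac12$ of $\alpha_0$, so it lies in $[0,1]$ for large $n$. The simulation does not use the signs. It therefore suffices to prove the lower bounds in the new experiment.

Given the graph and the prompts, each cell $(i,z)$ now has its own independent binary observations, which we code as $y_e\in\{0,1\}$. Their logits are $c_e+s_{iz}a_e$. Against an opponent outside $I$, we have $c_e=B'+o(1)$ and $a_e=ag_z(X_e)$. Against an opponent in $I$, we have $c_e=0$ and $a_e=4ag_z(X_e)$. No other observation depends on the signs.

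\paragraph{Step 3: information in a cell.}
For a given cell, let $\mu^2=\sum_e\psi'(c_e)a_e^2$ and $S=\sum_ea_e\{y_e-\psi(c_e)\}$. Call the cell \emph{weak} if $d_i\le(1+\gamma)tnp$. By Lemma~\ref{lem:graph}(iii) and \eqref{eq:scales}, whp there are at least $e^{\Xi-o(\Lambda)}$ weak cells, and every model has $o(np)$ opponents in $I$. For a weak cell,
\[
\EE(\mu^2\mid\cG)\le(1+o(1))(1+\gamma)^4\,tN\nu f_FJ_ka^2h^d .
\]
Since $Nh^d\gg\Lambda$, Bernstein's inequality and \eqref{eq:budget} show that whp all weak cells satisfy
\begin{equation}\label{eq:mu}
\mu^2/2\le(a/\eps)^2(1-\eta)\,\Xi .
\end{equation}
Condition on a graph and prompts with these properties. Let $P_s$ be the law of a weak cell with logits $c_e+sa_e$, for $s\in\{-1,0,1\}$. Since $\max_e|a_e|\to0$, Taylor's theorem gives
\begin{equation}\label{eq:lr}
\log\frac{dP_{\pm1}}{dP_0}=\pm S-\frac{\mu^2}2+o(\Lambda).
\end{equation}

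\paragraph{Step 4: ambiguous cells.}
Let $a=\eps$, and draw the signs independently and uniformly. Call a weak cell \emph{ambiguous} if $|S|\le2\mu$. By Chebyshev's inequality, this event has $P_0$-probability at least $3/4$. By \eqref{eq:mu} and \eqref{eq:lr}, it has probability at least $e^{-(1-\eta)\Xi-o(\Lambda)}$ under either sign. The cells are independent, so with probability tending to one at least $e^{\eta\Xi/2}$ of them are ambiguous. The signs are also independent under the posterior. By \eqref{eq:lr}, each sign of an ambiguous cell has posterior probability at least $e^{-o(\Lambda)}$.

\paragraph{Step 5: conclusion.}
Choose $F$ and $t$ to attain the maxima in \eqref{eq:eps}, and take $\phi_i=0$. Then $\eps=(1-\eta)\eps^*$, and the centered scores satisfy
\[
\theta_i^*(z)=B'(1-|I|/n)+\eps s_{iz}+o(\eps).
\]
An estimate with error at most $(1-\eta)\eps$ therefore determines all the signs. By Step 4, with probability tending to one, the posterior probability that any given guess of all signs is correct is at most
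\[
\big(1-e^{-o(\Lambda)}\big)^{\exp(\eta\Xi/2)}\to0 .
\]
Thus, averaged over the prior, the probability of an error at most $(1-\eta)^2\eps^*$ tends to zero, uniformly over estimators. As $\eta$ is arbitrary, (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:diagram}}\label{app:diagram}

Part (a) is contained in Corollary~\ref{cor:band}.

\paragraph{Part (b).}
In Steps 1--3 above, take $t=1$ and the face that attains $\eps^\circ$, so that $\eps=(1-\eta)\eps^\circ$. Fix $j_0\in I$, and let
\[
a=\eps/2,\qquad \phi_i=-\frac\eps2\sum_zg_z-\eps\mathbf 1\{i=j_0\}.
\]
Let $\PP_+$ be the law when all signs equal $1$. Under it, $\vartheta_i-\vartheta_{j_0}\equiv\eps$ for every $i\in I\setminus\{j_0\}$. Resolving $\eps$ thus implies the event $\mathcal R$ that $i\mathrel{\widehat\succ}j_0$ for all these $i$.

Changing one sign $s_{iz}$ with $i\ne j_0$ gives $\vartheta_i=B'-\eps g_z$, which ties with $\vartheta_{j_0}$ at $z$. The event $\mathcal R$ then violates validity. Hence $\overline\PP(\mathcal R)\le\alpha+o(1)$, where $\overline\PP$ is the uniform mixture over these single changes. It remains to show that the total variation distance between $\overline\PP$ and $\PP_+$ tends to zero.

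The likelihood ratio $d\overline\PP/d\PP_+$ is the average of the cell ratios $Q=dP_{-1}/dP_1$ over $e^{\Xi-o(\Lambda)}$ cells. Since $t=1$, whp a fraction $1-o(1)$ of these cells is weak. Condition on the graph and the prompts. In a weak cell, $S$ has mean $-(1+o(1))\mu^2$ and variance $O(\Lambda)$ under $P_{-1}$. Also, $\log Q=-2S+o(\Lambda)$ by \eqref{eq:lr}, and $2\mu^2\le(1-\eta)\Xi$ by \eqref{eq:mu}. With $Q'=Q\mathbf 1\{\log Q\le(1-\eta/2)\Xi\}$, Chebyshev's inequality gives
\[
\EE_{P_1}Q'=P_{-1}\{\log Q\le(1-\eta/2)\Xi\}=1-o(1),\qquad \EE_{P_1}Q'^2\le e^{(1-\eta/2)\Xi}.
\]
By independence, the average of $Q'$ over weak cells tends to one in probability. So $d\overline\PP/d\PP_+\ge1-o(1)$ with $\PP_+$-probability tending to one. The total variation distance $\EE_+(1-d\overline\PP/d\PP_+)_+$ therefore tends to zero.

\paragraph{Part (c).}
Along any subsequence with $4\eps_0\le\eps^\circ$, the claim follows from (b). We may thus assume $\eps_0\asymp r_n$. Take the corner $F=\{z\}$ and the value of $t$ that attain $\eps_0$, and let $a=\eps=(1-\eta)\eps_0$.

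Since $\beta>1$, the bump $g$ is Lipschitz, so $g(u)+C_g\|u\|_1\ge1$ for some constant $C_g$. Split $I$ into halves $I_+$ and $I_-$, and set
\[
\phi_i(x)=\pm\eps\big(1+C_g\|x-z\|_1/h\big),\qquad i\in I_\pm .
\]
These functions are affine on $\Omega$, because $z$ is a corner, so their seminorms vanish. They are uniformly $o(1)$, because $\eps/h=Mh^{\beta-1}\to0$. For $i\in I_+$, $j\in I_-$ and $u=(x-z)/h$,
\[
\vartheta_i(x)-\vartheta_j(x)=2\eps(1+C_g\|u\|_1)+\eps(s_{iz}-s_{jz})g(u).
\]
If $(s_{iz},s_{jz})=(1,-1)$, this gap is at least $4\eps$ everywhere. If $(s_{iz},s_{jz})=(-1,1)$, it vanishes at $z$.

Apply Lemma~\ref{lem:graph}(iii) and Step 4 to each half. With probability tending to one, we obtain at least $e^{\eta\Xi/2}$ disjoint pairs $(i,j)\in I_+\times I_-$ whose cells are both ambiguous. Whatever the diagram decides about such a pair, it violates either validity or resolution $4\eps$ with posterior probability at least $e^{-o(\Lambda)}$. These events are independent under the posterior. Averaged over the prior, the probability of being both valid and resolving $4\eps$ therefore tends to zero. Invalidity has probability at most $\alpha+o(1)$, which proves (c). \qed

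\section{Proof of Lemma~\ref{lem:pilot}}\label{app:B}

Write $D=np$, so that $D\to\infty$. Let $\cG^{(m)}$ be $\cG$ with vertex $m$ deleted. For a vector $v$ and an antisymmetric edge array $\xi$, define
\[
\cF(v)_i=\sum_{j\sim i}\varphi(v_i-v_j),\qquad (\dv\xi)_i=\sum_{j\sim i}\xi_{ij}.
\]
Let $\cF^{(m)}$ and $\dv^{(m)}$ be the same maps on $\cG^{(m)}$. We regard $\xi$ as a vector with one coordinate per edge.

The difference $\cF(v)-\cF(v')$ is a weighted Laplacian applied to $v-v'$, with weights between two positive constants. Let $\Pi$ denote subtraction of the mean. Lemma~\ref{lem:graph}(i) gives
\begin{align}
\|\Pi(v-v')\|_2&\lesssim D^{-1}\|\cF(v)-\cF(v')\|_2,\label{eq:stab}\\
|v_i-v_i'|&\lesssim D^{-1}|\cF(v)_i-\cF(v')_i|+D^{-1}\sum_{j\sim i}|v_j-v_j'|.\label{eq:row}
\end{align}
The same bounds hold for each $\cF^{(m)}$. In Steps 1--5 we suppress the grid point $x$ where possible.

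\paragraph{Step 1: smoothing nearly preserves the model.}
Let $\Sigma_x=b^{-d}\int\Phi_x\Phi_x^\top f$. Its eigenvalues lie between positive constants independent of $b\le1/2$, since the rescaled window contains a unit cube with a vertex at the origin. Define $W_x$, $Z_{ij}^\circ$ and $\theta^\circ$ as in Stage 1, with $\Sigma_x$ in place of $\widehat\Sigma_x$. Then $|W_x|\lesssim b^{-d}$ and $\int W_xPf=P(x)$ for polynomials $P$ of degree at most $q$. Put
\[
\bar\theta_i=\int W_x\theta_i^*f,\qquad \xi_{ij}=Z_{ij}^\circ-\varphi(\bar\theta_i-\bar\theta_j).
\]
We have $\sum_i\bar\theta_i=0$. We claim that, with $C_0$ independent of $\sigma$,
\begin{equation}\label{eq:bias}
|\bar\theta_i-\theta_i^*(x)|\le C_0b^\beta,\qquad |\EE\xi_{ij}|\lesssim b^{\beta+\beta'}=o(\eps).
\end{equation}
The first bound is Taylor's theorem. For the second, write $\Delta=\theta_i^*-\theta_j^*=P+\rho$, where $P$ is the Taylor polynomial of degree $q-1$ at $x$. On the window, $\rho=O(b^\beta)$ and
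\[
\psi(\Delta)=\psi(P)+\psi'(\Delta(x))\rho+O(b^{\beta+\beta'}).
\]
The function $\psi(P)$ has bounded derivatives of order $q+1$, so $\int W_x\psi(P)f=\psi(\Delta(x))+O(b^{q+1})$. Moreover, $\int W_x\rho f=\bar\theta_i-\bar\theta_j-\Delta(x)$. Since $q+1$ and $2\beta$ are both at least $\beta+\beta'$, it follows that $\int W_x\psi(\Delta)f=\psi(\bar\theta_i-\bar\theta_j)+O(b^{\beta+\beta'})$. This proves \eqref{eq:bias}.

Let $u=\theta^\circ-\bar\theta$, so that $\cF(\bar\theta+u)-\cF(\bar\theta)=\dv\xi$. Let $u^{(m)}$ be the vector indexed by $[n]\setminus\{m\}$, with zero sum, that solves
\begin{equation}\label{eq:loo}
\cF^{(m)}(\bar\theta+u^{(m)})-\cF^{(m)}(\bar\theta)=\dv^{(m)}\xi .
\end{equation}
Set $u^{(m)}=0$ if $\cG^{(m)}$ is disconnected. This vector does not depend on the edges or comparisons of model $m$.

\paragraph{Step 2: linear functions of the noise.}
Each $\xi_{ij}-\EE\xi_{ij}$ is a sum of $L$ independent centered terms. Their sizes and their total variance are $O(1/(Lb^d))$. By \eqref{eq:scales}, $\Lambda/(Lb^d)\asymp D\eps^2$. Let $T$ be a matrix determined by $\cG$, with largest column norm $\|T\|_{\rm col}$. Lemma~\ref{lem:vector} gives
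\begin{equation}\label{eq:T}
\|T(\xi-\EE\xi)\|_2\lesssim\eps\sqrt{D/\Lambda}\,\|T\|_{\rm F}+\eps\sqrt D\,\|T\|_{\rm op}+D\eps^2\|T\|_{\rm col}.
\end{equation}
We apply this to three maps: summation over the edges at $m$, restriction to these edges, and $\dv^{(m)}$. Up to constants, their Frobenius, operator and column norms are at most $(\sqrt D,\sqrt D,1)$, $(\sqrt D,1,1)$ and $(\sqrt{nD},\sqrt D,1)$, respectively. Adding the bias \eqref{eq:bias}, and using \eqref{eq:stab} for the third map, we get whp
\begin{equation}\label{eq:three}
|(\dv\xi)_m|=O(D\eps),\qquad \Big(\sum_{j\sim m}\xi_{mj}^2\Big)^{1/2}=o(D\eps),\qquad \|u^{(m)}\|_2\le\gamma_n\sqrt n\,\eps,
\end{equation}
for a deterministic positive sequence $\gamma_n\to0$.

\paragraph{Step 3: averages over neighbors.}
We show that whp
\begin{equation}\label{eq:nbr}
\frac1D\sum_{j\sim m}|u_j^{(m)}|\le o(1)\big(\eps+\|u^{(m)}\|_\infty\big).
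\end{equation}

\emph{Case 1: $nb^{\beta'}>1$.} Here $N$ is bounded by a power of $n$, so $\Lambda\lesssim\log n\lesssim D$. In this case we condition on $u^{(m)}$ rather than on $\cG$. The $A_{mj}$ remain independent Bernoulli$(p)$ variables. For $a_j\in[0,1]$ and $\lambda>0$,
\[
\EE\exp\Big(\lambda\sum_jA_{mj}a_j\Big)\le\exp\Big(pe^\lambda\sum_ja_j\Big).
\]
Take $a_j=|u_j^{(m)}|/\|u^{(m)}\|_\infty$, the case $u^{(m)}=0$ being trivial. With probability at least $1-e^{-C\Lambda}$,
\[
\sum_{j\sim m}|u_j^{(m)}|\le\lambda^{-1}\big(pe^\lambda\|u^{(m)}\|_1+C\Lambda\|u^{(m)}\|_\infty\big).
\]
By \eqref{eq:three}, $\|u^{(m)}\|_1\le\gamma_nn\eps$. The choice $e^\lambda=\gamma_n^{-1/2}$ proves \eqref{eq:nbr}.

\emph{Case 2: $nb^{\beta'}\le1$.} Here we can linearize. Let $\cL$ be the Laplacian of $\cG^{(m)}$ with weights $\varphi'(\bar\theta_i-\bar\theta_j)$. Since $\varphi'$ is Lipschitz, \eqref{eq:loo} gives
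\[
\|\cL u^{(m)}-\dv^{(m)}\xi\|_2\lesssim\sum_{\{i,j\}\in\cG^{(m)}}(u_i^{(m)}-u_j^{(m)})^2\lesssim D\|u^{(m)}\|_2^2\lesssim Dn\eps^2 .
\]
We have $\|\cL^\dagger\|_{\rm op}\lesssim D^{-1}$. Also $\dv^{(m)}(\dv^{(m)})^\top\preceq C\cL$, so $\|\cL^\dagger\dv^{(m)}\|_{\rm op}\lesssim D^{-1/2}$. Together with \eqref{eq:bias}, these bounds give
\[
\|u^{(m)}-\cL^\dagger\dv^{(m)}(\xi-\EE\xi)\|_2\lesssim n\eps^2+\sqrt n\,b^{\beta+\beta'}\lesssim\eps .
\]
Let $T$ consist of the rows of $\cL^\dagger\dv^{(m)}$ indexed by the neighbors of $m$. It has $O(D)$ rows, so its three norms are $O(1)$, $O(D^{-1/2})$ and $O(D^{-1})$. By \eqref{eq:T},
\[
\Big(\sum_{j\sim m}|u_j^{(m)}|^2\Big)^{1/2}\lesssim\eps\sqrt{D/\Lambda}+\eps=o(\sqrt D\,\eps).
\]
The Cauchy--Schwarz inequality now proves \eqref{eq:nbr}.

\paragraph{Step 4: restoring the deleted model.}
For $j\ne m$, the equations for $u$ and $u^{(m)}$ give
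\[
\big|\cF^{(m)}(\bar\theta+u)_j-\cF^{(m)}(\bar\theta+u^{(m)})_j\big|\le A_{jm}\big(|\xi_{jm}|+C\|u\|_\infty\big).
\]
The mean of $(u_j)_{j\ne m}$ is $-u_m/(n-1)$. Hence \eqref{eq:stab} and \eqref{eq:three} imply
\[
\max_{j\ne m}|u_j-u_j^{(m)}|\le o(1)(\eps+\|u\|_\infty).
\]
Combining this with \eqref{eq:row}, \eqref{eq:three} and \eqref{eq:nbr}, we find $|u_m|\le C\eps+o(1)\|u\|_\infty$. Taking the maximum over $m$ gives $\|u\|_\infty=O(\eps)$. Therefore whp, for all $m$ and all grid points,
\begin{equation}\label{eq:final}
\max_{j\ne m}|u_j-u_j^{(m)}|=o(\eps),\qquad \|u^{(m)}\|_\infty=O(\eps),\qquad \sum_{j\sim m}|u_j^{(m)}|=o(D\eps).
\end{equation}

\paragraph{Step 5: the estimated weights.}
The total number of prompts has order $nN$. By Bernstein's inequality, whp $\|\widehat\Sigma_x-\Sigma_x\|_{\rm op}\lesssim\eps/\sqrt n$, and each model has $O(Nb^d)$ prompts in each window. Thus $\|\dv(Z-Z^\circ)\|_\infty\lesssim D\eps/\sqrt n$. Now \eqref{eq:stab} gives $\|\widetilde\theta-\theta^\circ\|_2\lesssim\eps$, and \eqref{eq:row} improves this to
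\[
\max_i|\widetilde\theta_i-\theta_i^\circ|\lesssim\eps/\sqrt n+\eps/\sqrt D=o(\eps).
\]
With \eqref{eq:bias} and Step 4, this proves $\|\widetilde\theta-\theta^*\|_\infty=O(\eps)$.

\paragraph{Step 6: evaluation at the observed prompts.}
Extend $u^{(m)}$ to $\Omega$ by rounding. The preceding steps show that, for all $z\in\Omega$ and $j\ne m$,
\begin{equation}\label{eq:decomp}
|\widetilde\theta_j(z)-\theta_j^*(z)|\le C_0b^\beta+|u_j^{(m)}(z)|+o(\eps).
\end{equation}
Condition on $\cG$ and on all comparisons not involving $m$. This fixes the function $u^{(m)}$ and determines whether the last two bounds in \eqref{eq:final} hold. The prompts of model $m$ remain independent with density $f$. When those bounds hold,
\[
\sum_{j\sim m}\sum_{\ell=1}^L\mathbf 1\{\|X_{mj}^\ell-x\|_\infty\le Rh\}\,|u_j^{(m)}(X_{mj}^\ell)|
\]
has nonnegative terms of size $O(\eps)$ and mean $o(Nh^d\eps)$. By Bernstein's inequality, it is at most twice its mean plus $O(\eps\Lambda)$, which is $o(Nh^d\eps)$ by \eqref{eq:scales}. Finally, whp $|E_m(x)|\le CNh^d$ with $C$ independent of $\sigma$. Summing \eqref{eq:decomp} over $E_m(x)$ and using $b^\beta=\sigma^\beta\eps/M$ completes the proof. \qed

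\section{Proof of Technical Lemmas}\label{app:C}

\subsection{Auxiliary Lemma for Optimal Recovery}

The next lemma is a version, for cones, of the duality used by \citet{don}.

\begin{lem}\label{lem:recovery}
We have $0<J_k<\infty$. For each face $F$ of dimension $k$ and each $\gamma>0$:
\begin{enumerate}
\item[(i)] there is a compactly supported $g$ on $\cC_F$ with $g(0)=1$, $[g]<1$ and $\|g\|_2^2\le(1+\gamma)J_k$;
\item[(ii)] for all large $R$, some smooth kernel supported in the interior of $\cC_F^R$ satisfies \eqref{eq:kernel}.
\end{enumerate}
\end{lem}

\begin{proof}
A wide smooth bump shows that $J_k<\infty$. By \eqref{eq:interp}, admissible functions with bounded $L^2$ norm are equicontinuous at zero, so $J_k>0$.

(i) Take a near minimizer $g_0$ in \eqref{eq:J}. By \eqref{eq:interp}, its derivatives up to order $q-1$ are bounded on $\cC_F$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. By the Leibniz rule, $[\chi(\cdot/R)g_0]\le1+o(1)$ as $R\to\infty$, and this cutoff does not increase the $L^2$ norm. Dilation by $\lambda>1$ multiplies the seminorm by $\lambda^{-\beta}$ and the squared norm by $\lambda^d$. Choose $\lambda$ close to one and then $R$ large.

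(ii) Let $J^R$ be the infimum \eqref{eq:J} with $\cC_F^R$ in place of $\cC_F$. It is positive, nondecreasing in $R$, and at most $J_k$. By \eqref{eq:interp} and the Arzel\`a--Ascoli theorem, near minimizers have a subsequence that converges locally in $C^{q-1}$ to an admissible function on $\cC_F$. Hence $J^R\to J_k$.

Now work on $\cC_F^R$. Consider the pairs $(s,t)$ for which some $g$ has $g(0)=1$, $[g]\le s$ and $\|g\|_2\le t\sqrt{J^R}$. They form a convex set disjoint from $(-\infty,1)^2$. Separating the two sets and using homogeneity, we find $a\in[0,1]$ such that
\[
|g(0)|\le a[g]+(1-a)\|g\|_2/\sqrt{J^R}\qquad\text{whenever }[g]<\infty .
\]
Apply the Hahn--Banach theorem to the functional $(g,g)\mapsto g(0)$, with the seminorm $a[g_1]+(1-a)\|g_2\|_2/\sqrt{J^R}$ on pairs $(g_1,g_2)$. This writes $g(0)$ as a sum of two linear functionals, each bounded by the corresponding term. By the Riesz theorem, the second is $\int\cK_0g$ for some $\cK_0\in L^2$. Therefore
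\[
\mathrm{bias}(\cK_0)+\sqrt{J^R}\,\|\cK_0\|_2\le1 .
\]
Approximate $\cK_0$ in $L^2$ by a smooth $\cK$ supported in the interior of the box. Adding a small polynomial multiple of a fixed smooth bump, we can match the moments of $\cK_0$ up to degree $q-1$. Subtracting from $g$ its Taylor polynomial then shows that $\mathrm{bias}(\cK)\le\mathrm{bias}(\cK_0)+C_R\|\cK-\cK_0\|_2$. Take $R$ large and then the approximation sufficiently close.
\end{proof}

\subsection{Auxiliary Lemmas for Concentration}

\begin{lem}\label{lem:graph}
The following statements hold whp.
\begin{enumerate}
\item[(i)] All degrees have order $np$. The Laplacians of $\cG$ and of every $\cG^{(m)}$ have second smallest eigenvalue at least $cnp$, for a constant $c>0$.
\item[(ii)] For $0\le k\le d$, we have $\sum_i\exp(k\tau-d_iL\Gamma_k)\le e^{o(\Lambda)}$.
\item[(iii)] Fix $\gamma>0$, and let $t\in[t_*,1]$ and $I\subset[n]$ be deterministic, with $|I|\asymp n/\log n$. Every vertex has $o(np)$ neighbors in $I$. At least $\exp\{\log n-npH(t)-o(\log n)\}$ vertices of $I$ have degree at most $(1+\gamma)tnp$.
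\end{enumerate}
\end{lem}

\begin{proof}
Chernoff's bound gives $\max_id_i=O(np)$ whp. For fixed $\delta>0$, a vertex has at least $\delta np$ neighbors in $I$ with probability at most $\{e|I|/(\delta n)\}^{\delta np}=o(1/n)$. This proves the first claim of (iii). Note also that $\log n+k\tau\le N\Gamma_k=O(\Lambda)$. By passing to subsequences, we may assume that $np/\log n$ has a limit in $(1,\infty]$.

If the limit is infinite, then $t_*\to1$, and whp all degrees are $(1+o(1))np$. All claims about degrees follow.

If the limit is finite, Stirling's formula gives, for $n'\sim n$ and uniformly over integers $0\le j\le np$,
\begin{equation}\label{eq:stirling}
\PP\{\mathrm{Bin}(n',p)=j\}=\exp\{-npH(j/(np))+o(\log n)\}.
\end{equation}
A union bound shows that whp $\min_id_i\ge(t_*-o(1))np$. For each of the $O(\log n)$ integers $j$ between this bound and $np$, the definition of $\Gamma_k$ and \eqref{eq:stirling} give
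\[
n\,\PP(d_1=j)\exp(k\tau-jL\Gamma_k)\le e^{o(\Lambda)} .
\]
The vertices with $d_i>np$ contribute at most $ne^{k\tau-N\Gamma_k}\le1$ to the sum in (ii). Markov's inequality now proves (ii).

For (iii), let $t'=\min\{1,(1+\gamma/2)t\}$. The number of vertices of $I$ with exactly $\lfloor t'np\rfloor$ neighbors outside $I$ is binomial. By \eqref{eq:stirling}, its mean is $\exp\{\log n-npH(t')+o(\log n)\}$. The mean diverges, because $t'-t_*$ is bounded away from zero. Whp the count is at least half its mean. Since $H(t')\le H(t)$, (iii) follows.

It remains to bound the eigenvalues. Theorem 5.2 of \citet{lei} gives, for $np\ge\log n$, that $\|A-\EE A\|_{\rm op}\le C\sqrt{np}$ with probability at least $1-1/n$. If $v$ has zero sum, then $v^\top(\EE A)v\le0$. Extending a vector on $\cG^{(m)}$ by zero where needed, we see that each Laplacian form in (i) is at least $(\min_id_i-1-C\sqrt{np})\|v\|_2^2$.
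\end{proof}

\begin{lem}[Talagrand's Inequality]\label{lem:vector}
Let $\zeta_l$ be independent centered Euclidean vectors with $\|\zeta_l\|_2\le U$, and let $\Sigma$ be the covariance matrix of their sum. There is a universal constant $C$ such that, for $t>0$, with probability at least $1-e^{-t}$,
\[
\Big\|\sum_l\zeta_l\Big\|_2\le C\Big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{t\|\Sigma\|_{\rm op}}+Ut\Big).
\]
\end{lem}

This follows from Theorem 1.1 of \citet{klein}, applied to the linear forms of norm at most one, together with $\EE\|\sum_l\zeta_l\|_2\le\sqrt{\operatorname{tr}\Sigma}$.

\end{document}
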